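\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vu}{\bm{u}}
\newcommand{\eps}{\varepsilon}

\title{On the Cost and Capacity of GNN Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order derivative GNNs replace the node marks of Subgraph GNNs by derivatives of a message passing network. Once receptive fields cover an $n$-node graph, the existing algorithms for both models take time at least $n^{k+1}$ for $k$ perturbed nodes. We show that on sparse graph classes derivatives are much cheaper, and that they can accelerate marking itself.

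On graphs excluding a fixed minor, after a one-time ordering of the nodes, we compute the order-$m$ derivatives of every node with respect to its own input exactly in time $n(2Tw)^{O(m)}$, where $T$ is the depth and $w$ the width. At polylogarithmic depth and width this is almost linear for $m=o(\log n/\log\log n)$. Under the Strong Exponential Time Hypothesis this threshold is tight, and marking needs time $n^{2-o(1)}$ at that network size.

Our main result concerns networks of fixed size. Fix $k$, a real-analytic network with bounded inputs and normalized aggregation, and a graph class of bounded expansion, such as the planar graphs. Then the node features obtained by summing over \emph{all $n^k$ marked copies} of a graph can be computed to any inverse-polynomial error with $n^{1+o(1)}$ arithmetic operations.

Finally, we quantify the effect of derivatives on oversquashing. For smooth updates of unrestricted size and fixed $m$, the optimal depth for a recall task is $\Theta(D+n^{1/(m+1)}/w)$ on every connected graph of bounded treewidth and diameter $D$, once $w$ exceeds an absolute constant.
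\end{abstract}

\section{Introduction}

Subgraph GNNs gain expressive power by running a message passing neural network (MPNN) on a bag of marked copies of the input graph \cite{esan,osan}. With $k$ marks the bag has $n^k$ members and holds $n^{k+1}$ node states. This cost is the main obstacle to using these models. The usual remedy is to select or merge members of the bag \cite{policy,coarse,hymn}, which changes the function being computed.

Eitan et al.\ \cite{hod} proposed a different route. Their High-Order Derivative GNN (HOD-GNN) differentiates a base MPNN with respect to the features of $k$ nodes, and they prove that enough derivatives approximate marking. Their algorithm saves time by storing only nonzero derivatives. At maximum degree $\Delta$ and depth $T$, their bound on the number of entries is $O(n\min\{n^k,\Delta^{kT}\})$. The saving disappears on a star, on a binary tree at logarithmic depth, and on any graph with a virtual node. They close by asking about scalability and about the link between derivatives and oversquashing, having observed that narrow base networks work well.

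Behind these questions is a basic one: what can be done with an infinitesimal mark that cannot be done as cheaply with a finite one?

\textbf{Our approach.} Infinitesimal marks can share their work. The response of a region of the graph to small changes on its boundary is a Taylor polynomial, and this polynomial is the same for every mark outside the region. We compute such polynomials by eliminating nodes one at a time. Their number of variables is controlled by the \emph{generalized coloring numbers} of the graph at radius $2T$, whatever the derivative order. These numbers stay small on graphs with hubs and exponentially growing neighborhoods.

We then sum derivatives over all $k$-tuples without listing the tuples, at a cost per node that is \emph{subexponential} in the order. Logarithmic order is therefore affordable, and for analytic networks logarithmic order recovers finite marks to high precision. The number of coefficients in a boundary polynomial also turns out to measure the information that derivatives carry through a bottleneck.

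\textbf{Our contributions.}
\begin{enumerate}
\item We give an exact algorithm for the entries of the derivative tensor. On suitably ordered minor-free graphs, the derivative features used in the experiments of \cite{hod} take time linear in $n$ and polynomial in depth and width (Theorem~\ref{thm:oracle}, Corollary~\ref{cor:minor}).
\item On classes of bounded expansion, we evaluate the full bag of a fixed analytic Subgraph GNN with bounded inputs and normalized aggregation to inverse-polynomial error in time $n^{1+o(1)}$. This holds for every fixed number of marks (Theorems~\ref{thm:pool} and~\ref{thm:osan}).
\item Under standard hypotheses, we identify the derivative order and the subgraph-closed classes at which almost-linear time ends (Theorem~\ref{thm:hard}).
\item On graphs of bounded treewidth, we prove a tight trade-off between depth, width and derivative order for smooth networks on a recall task (Theorem~\ref{thm:squash}).
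\end{enumerate}

\section{Preliminaries and Previous Work}

\textbf{MPNNs.} Let $G=(V,E)$ have $n$ nodes and input features $X\in\R^{n\times w}$. An MPNN of depth $T$ and width $w$ sets $h_v^0=X_v$ and computes
\begin{equation}\label{eq:mpnn}
a_v^t=\sum_{u\in N(v)}b_{vu}^t\,h_u^{t-1},\qquad
h_v^t=\phi_t(h_v^{t-1},a_v^t)\in\R^w,\qquad t=1,\dots,T.
\end{equation}
The scalars $b_{vu}^t$ may depend on the graph but not on the features, as in the derivative algorithm of \cite{hod}. Aggregation is \emph{normalized} if $\sum_u|b_{vu}^t|\le\Lambda$ for a constant $\Lambda$. Mean aggregation is normalized, and so is sum aggregation at bounded degree. A graph-level readout $h^{\rm out}$ is the state of an added virtual node after one more layer.

\textbf{Cost model.} Real arithmetic has unit cost, as does evaluating a Taylor coefficient of an activation function. In the algorithmic results, each $\phi_t$ is an MLP with $w^{O(1)}$ units whose activations are smooth near the values met in the forward pass. This includes ReLU away from its kink.

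\textbf{Subgraph GNNs.} Reserve $k$ input channels, which are zero in $X$. For a tuple $\vu=(u_0,\dots,u_k)\in V^{k+1}$, let $H(\vu)$ be the value of $h^T_{u_0}$ when reserved channel $i$ is set to $1$ at $u_i$, for $i=1,\dots,k$. A $k$-OSAN model \cite{osan}, in the form used in \cite{hod} and with sum pooling, passes
\begin{equation}\label{eq:osan}
h_v^{\rm sub}=\sum_{u_1,\dots,u_k\in V}H(v,u_1,\dots,u_k)
\end{equation}
to an ordinary downstream MPNN. Mean pooling is a rescaling, and an MLP applied before pooling can be absorbed into $\phi_T$.

\textbf{Derivatives of MPNNs.} Add a vector $\eps_i\in\R^w$ to the input of $u_i$ for $i=1,\dots,k$. We write $J_m(\vu)$ for the Taylor polynomial of $h^T_{u_0}$ in $(\eps_1,\dots,\eps_k)$ at zero, up to total degree $m$. Up to factorials, its coefficients are the entries of the $k$-indexed derivative tensor of \cite{hod}. The \emph{diagonal} is the family $(J_m(u,u))_{u\in V}$. The experiments in \cite{hod} use a pointwise encoder on the diagonal.

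\textbf{Sparse graph classes.} Fix a linear order on $V$. Smaller nodes will be eliminated first. For $r\ge1$ define
\begin{align*}
S_r(v)&=\{y\ge v:\text{ some $v$--$y$ path of length $\le r$ has all interior nodes $<v$}\},\\
R_r(v)&=\{y\ge v:\text{ some $v$--$y$ path of length $\le r$ has all nodes $\le y$}\}.
\end{align*}
Then $v\in S_r(v)\subseteq R_r(v)$. Put $s_r=\max_v|S_r(v)|$ and $\rho_r=\max_v|R_r(v)|$. Their minima over all orders are the strong and weak coloring numbers \cite{ky}, with the usual order reversed.

A class has \emph{bounded expansion} if, for every $r$, its graphs have orders with $\rho_r=O(1)$. A subgraph-closed class is \emph{nowhere dense} if the same holds with $\rho_r=n^{o(1)}$ \cite{zhu,sparsity}. Planar graphs, all other classes excluding a fixed minor, and classes of bounded degree have bounded expansion. A virtual node placed last increases $s_r$ and $\rho_r$ by at most one.

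\textbf{Related algorithms.} Reverse-mode differentiation computes all first derivatives of one output at constant overhead \cite{bs}. It does not give a Jacobian diagonal or higher derivatives at that cost. Po\v{z}ar \cite{pozar} combines it with dynamic programming to obtain all marginal gains in influence maximization on graphs of bounded treewidth.

Our algorithm builds on bucket elimination \cite{dechter}, vertex elimination and Taylor arithmetic \cite{gw}, selected matrix inversion \cite{et}, and local updates in inference \cite{delcher}. Sharing one expansion among many queries is also the idea of the fast multipole method \cite{fmm}.

Fixed weighted counting queries take linear time on classes of bounded expansion \cite{sparsity,torunczyk}. This already covers derivative features when $T$, $w$ and $m$ are all constant. Our contribution is the dependence on these parameters: polynomial in $T$ and $w$ on minor-free graphs at fixed order, and subexponential in $m$ for a fixed network. To pass from Taylor coefficients to finite marks we use Barvinok's interpolation method \cite{barvinok}. Patel and Regts \cite{pr} combined that method with pattern counting to approximate graph polynomials at bounded degree.

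\textbf{Related lower bounds.} Our order threshold parallels the threshold of Alman and Song for fast attention \cite{as}. Cut arguments for ordinary MPNNs appear in \cite{loukas}, and recall tasks are standard tests of oversquashing \cite{ay,marcoccia}. Our bound for derivatives uses the Borsuk--Ulam argument from nonlinear approximation \cite{dhm}. The matching construction encodes data in a low-degree polynomial, as in private information retrieval \cite{wy}.

\section{Method}\label{sec:method}

\subsection{Motivation}

Consider a star. A mark on one leaf changes the state of the center, which changes every other leaf. So the pairwise derivative tensor is dense. However, the total message that the leaves return is a single function
\[
z\longmapsto\sum_v\phi(h_v,z)
\]
of the center's state $z\in\R^w$, apart from a correction for the marked leaf. Each coordinate of its Taylor polynomial has $\binom{w+m}{m}$ coefficients. We can compute these once and then handle each mark without visiting the other leaves. The algorithm below extends this observation to arbitrary graphs and depths.

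\subsection{Node elimination}

\textbf{The system.} Run the forward pass once. Introduce a variable for the deviation of each coordinate of $h_v^t$ and $a_v^t$ from its value in this pass. Node $v$ \emph{owns} these $(2T+1)w$ variables. Give $h^t$ level $2t$ and $a^t$ level $2t-1$.

Equation~\eqref{eq:mpnn} expresses each variable as a series without constant term in variables of lower level. The equations for $h^0$ have right-hand side zero, and those for $a^t$ are linear. The equations for $h_v^t$ with $t\ge1$ involve only variables owned by $v$. We discard monomials of degree above $m$ throughout. This commutes with substitution because there are no constant terms.

To ask for $J_m(\vu)$, add the \emph{sources} $\eps_i$, of level $-1$, to the equations for $h_{u_i}^0$. Also add $w$ \emph{probes}, of level $2T+1$, set equal to the deviation of $h_{u_0}^T$. We say that these variables are \emph{attached} at $u_i$ and $u_0$, respectively. No node owns them.

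A \emph{term} consists of a target variable and a monomial in its equation, together with a coefficient. Its \emph{support} is the set of nodes that own the target or a variable of the monomial. It is \emph{marked} if it involves a source or a probe. We keep each term in the \emph{bucket} of the smallest node in its support. Terms with empty support form the output.

\textbf{Eliminating a node.} Suppose all nodes smaller than $v$ have been eliminated. The bucket of $v$ then contains every term that mentions a variable of $v$.
\begin{enumerate}
\item Solve for the variables of $v$ in increasing order of level. Each becomes a series in sources and variables of other nodes.
\item Substitute these series into the remaining terms of the bucket.
\item Add the resulting terms to their buckets, and remove $v$ from the system.
\end{enumerate}
The system stays triangular, and its solution for the remaining variables is unchanged. After all nodes are eliminated, the probe equations give the nonconstant part of $J_m(\vu)$.

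\textbf{Preprocessing.} Eliminate all nodes with no sources or probes present. Store each bucket as it stands just before its node is eliminated.

\textbf{Query.} Insert the source and probe terms for $\vu$. Visit only the nodes of $\bigcup_{i=0}^kR_{2T}(u_i)$, in increasing order. At each one, combine the stored bucket with the marked terms received so far, eliminate the node, and pass on only the marked terms.

\subsection{Pooling over all tuples}

A query reads one list of stored buckets for each $u_i$. Its answer is therefore a polynomial in $k+1$ vectors of local data. The polynomial depends on the tuple only through the way these lists overlap. Each monomial is a product of one factor per node $u_i$, and on a class of bounded expansion such products can be summed over all tuples in linear time. The monomials are counted by colored integer partitions of $O(m)$, so there are subexponentially many of them.

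\section{Theoretical Analysis}

Complete proofs of the results in this section are in Appendix~\ref{apx}.

\textbf{Exact derivatives.} The first theorem applies to every graph, with no restriction on the weights or aggregation coefficients.

\begin{theorem}\label{thm:oracle}
Let $G$ be an ordered graph, let $k,m\ge1$, and put
\[
B=(2T+1)\,w\,s_{2T}+(k+1)w,\qquad K=\binom{B+m}{m}.
\]
After preprocessing in time $n\rho_{2T}K^{O(1)}$, any $J_m(\vu)$ with $\vu\in V^{k+1}$ can be computed exactly in time $\rho_{2T}K^{O(1)}$. The exponents are absolute constants.
\end{theorem}

\begin{corollary}\label{cor:minor}
Fix an excluded minor. Each graph excluding it can be ordered once, in polynomial time and independently of the network and features, so that the following holds. For $m\ge1$, the diagonal and the derivatives of $h^{\rm out}$ with respect to each single node, up to order $m$, can be computed exactly in total time $n(2Tw)^{O(m)}$. This is $n^{1+o(1)}$ when $T,w\le(\log n)^{O(1)}$ and $m=o(\log n/\log\log n)$.
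\end{corollary}

The values do not depend on the order of the nodes, so equivariance is preserved. The algorithm is an arithmetic circuit in the Taylor coefficients of the updates, and backpropagating through it costs a constant factor more \cite{bs}.

\textbf{The full bag.} Pooling involves $n^{k+1}$ tuples, but we need not visit them.

\begin{theorem}\label{thm:pool}
Fix a class of bounded expansion and integers $T,w,k\ge1$. There is $c>0$ such that, for every $m\ge1$ and $j\in\{0,\dots,k\}$, all $n$ polynomials
\[
\sum_{\vu\in V^{k+1}:\,u_j=v}J_m(\vu),\qquad v\in V,
\]
can be computed exactly in total time $n\,2^{O(m^{1-c})}$.
\end{theorem}

This leads to the main result, which is about ordinary finite marks.

\begin{theorem}\label{thm:osan}
Fix a class of bounded expansion, an integer $k\ge1$, and an MPNN with real-analytic activations and normalized aggregation. There is $c>0$ such that, for all graphs in the class, inputs $X\in[-1,1]^{n\times w}$ and $0<\eta<1/4$, the following hold.
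\begin{enumerate}
\item[(a)] All features $h_v^{\rm sub}$ in \eqref{eq:osan} can be computed to additive error $\eta$ in total time
\[
n\,2^{O((\log(n/\eta))^{1-c})}.
\]
This is $n^{1+o(1)}$ whenever $1/\eta\le n^{O(1)}$.
\item[(b)] After preprocessing in time $n(\log(1/\eta))^{O(1)}$, any single $H(\vu)$ can be computed to error $\eta$ in time $(\log(1/\eta))^{O(1)}$.
\end{enumerate}
\end{theorem}

The bounds in both theorems include the time to order the graph. The activations need not be entire, so $\tanh$, sigmoid and SiLU are covered, even when the Taylor series diverges at a unit mark. Inverse-polynomial error is the relevant scale here. For example, at bounded degree one mark changes a mean readout by only $O(1/n)$.

\textbf{Limits of almost-linear time.} We use the Strong Exponential Time Hypothesis (SETH) and the triangle hypothesis. The latter says that, for some $\delta>0$, triangles in graphs with $e$ edges cannot be detected in time $O(e^{1+\delta})$ \cite{avw}. The lower bounds refer to the word RAM.\footnote{The hard instances have integer data and require only Taylor coefficients of size $n^{O(1)}$. Our exact algorithm uses ring operations, so on such instances it can also run on the word RAM, modulo an integer of size $n^{O(1)}$.}

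\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Assume SETH. For every $\delta>0$ there is $C$ such that the diagonal up to order $C\log n/\log\log n$ cannot be computed in time $O(n^{2-\delta})$. This holds on stars, for sum-aggregation MPNNs with polynomial updates, depth $5$ and width at most $\log^2n$. The same bound holds for the marked outputs $(H(u,u))_{u\in V}$.
\item[(b)] Assume the triangle hypothesis, and let $\mathcal C$ be closed under subgraphs. The diagonal can be computed on $\mathcal C$ in time $O(n^{1+\delta})$ for all fixed $T,w,m$ and $\delta>0$ if and only if $\mathcal C$ is nowhere dense. Hardness already holds for $m=1$ on graphs with $O(n)$ edges.
\end{enumerate}
\end{theorem}

Under SETH, part (a) and Corollary~\ref{cor:minor} separate infinitesimal marks from finite ones. For networks of polylogarithmic size on minor-free graphs, low-order derivatives take almost-linear time, while marking takes almost-quadratic time.

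\textbf{Oversquashing.} We study the diagonal architecture of \cite{hod} with node-level outputs.

\begin{definition}
A \emph{diagonal HOD-GNN} of order $m$, depth $T$ and width $w$ consists of a base MPNN, a pointwise encoder from $J_m(u,u)$ to $\R^w$, and a downstream MPNN. Both MPNNs have depth $T$, width $w$ and sum aggregation. Here the updates and the encoder are arbitrary smooth functions. Order $m=0$ gives an ordinary MPNN.

In the \emph{recall task}, each node receives a distinct key in $\{1,\dots,n\}$, a query in $\{1,\dots,n\}$ and a value in $[-1,1]$. The other input channels are zero. For every such input, each node must output the value of the node whose key equals its query, with error less than $1$.
\end{definition}

Let $\beta(n,m)$ be the least positive integer $b$ with $b\binom{b+m}{m}\ge n$.

\begin{theorem}\label{thm:squash}
There is an absolute constant $w_0$ such that the following holds for all $w\ge w_0$, $m\ge0$ and connected graphs $G$ with $n\ge2$ nodes and diameter $D$. Some diagonal HOD-GNN of order $m$ and width $w$ solves recall on $G$ exactly at depth $O(D+\beta(n,m)/w)$. If $G$ has treewidth at most $p$, every such network that solves recall on $G$ has depth $\Omega_p(D+\beta(n,m)/w)$.
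\end{theorem}

For fixed $m$ we have $\beta(n,m)=\Theta(n^{1/(m+1)})$. Thus first derivatives reduce the bottleneck term from $n$ to $\sqrt n$. At order $\lceil\log_2n\rceil$, constant width and depth $O(D+\log n)$ suffice on every connected graph.

The inequalities $(b/m)^m\le\binom{b+m}{m}\le(b+1)^m$ show that $\beta$ is polylogarithmic exactly when $m=\Omega(\log n/\log\log n)$. Up to constant factors, the order that removes the bottleneck is the order at which derivatives become as expensive as marks.

\section{Conclusion}

Derivatives at different nodes can share their computation even when the derivative tensor is dense. This gives linear dependence on graph size for deep base networks on ordered minor-free graphs. For fixed analytic networks with normalized aggregation, it also gives an almost-linear algorithm for the full bag of $k$-node marks on every class of bounded expansion.

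\textbf{Limitations and Future Work.} The results are asymptotic, and we report no experiments. The constants in Theorems~\ref{thm:pool} and~\ref{thm:osan} are very large, the exponent $c$ is small, and we do not analyze rounding errors. Theorem~\ref{thm:osan} does not cover ReLU, sum aggregation at unbounded degree, or layers that communicate between subgraphs. We also do not accelerate general invariant graph network encoders on the full derivative tensor. Theorem~\ref{thm:squash} bounds message width and places no limit on the size of the updates. A natural next question is whether the bound in Theorem~\ref{thm:osan}(a) can be improved to $n(\log(n/\eta))^{O(1)}$ for every $k$.

\appendix
\section{Extended Theoretical Analysis}\label{apx}

\subsection{Cited results}

We use the following facts. A circuit is a division-free arithmetic circuit.
\begin{enumerate}
\item[(F1)] For fixed $p\ge4$, a graph with no $K_p$ minor has an order with $\rho_r=O_p(r^{p-1})$ for all $r\ge1$. The construction takes polynomial time \cite{vdh}.
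\item[(F2)] Fix $r$. On a class of bounded expansion, an order with $\rho_r=O(1)$ can be found in linear time \cite{dvorak}. On a nowhere dense class, for each $\delta>0$, an order with $\rho_r=O(n^\delta)$ can be found in time $O(n^{1+\delta})$ \cite{gks}.
\item[(F3)] Bounded expansion is preserved by lexicographic products with a fixed clique and by taking minors whose branch sets have bounded radius. For fixed $q$, graphs in such a class can be colored in linear time with $O(1)$ colors so that any $q$ color classes induce a graph of treedepth at most $q$ \cite{sparsity}.
\item[(F4)] A subgraph-closed class that is not nowhere dense contains, for some $p\ge1$, the exact $p$-subdivision of every graph \cite{sparsity}.
\item[(F5)] A circuit of size $L$ for a polynomial can be converted in linear time into a circuit of size $O(L)$ for all its first partial derivatives \cite{bs}.
\item[(F6)] Under SETH, for every $\delta>0$ there is $c$ such that no $O(N^{2-\delta})$ algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair with one vector from each set \cite{williams}.
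\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:oracle} and Corollary~\ref{cor:minor}}

Put $r=2T$. Consider the \emph{full run} for $\vu$, in which the sources and probes are present and every node is eliminated.

\begin{lemma}\label{lem:local}
Suppose a nonzero term lies in the bucket of $v$ at some stage of the full run. Then its support is contained in $S_r(v)$. If it involves a source or probe attached at $u$, then $v\in R_r(u)$.
\end{lemma}

\begin{proof}
By induction on the substitutions, every current term is a sum of contributions from rooted trees labeled by variables. The root is the target, and the leaves form the monomial. Each non-leaf, together with its children, is a term of the original system. Every non-leaf other than the root is owned by an eliminated node. Choose one such tree for the given term.

First suppose that the root is a coordinate of $h_y^t$ with $t\ge1$. Its children are owned by $y$, which has not been eliminated, so they are leaves. The term is then unmarked and has support $\{y\}$, and the claims hold.

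In every other case the original equation for the root is linear, so the root has one child. Call the root and the leaves \emph{ends}. The tree path between any two ends has only eliminated variables in its interior.

Map each variable on such a path to the node that owns it or at which it is attached. The node changes only at aggregation terms, where it moves along an edge of $G$. Levels decrease away from the root, so this happens at most $T$ times on each of the at most two monotone parts of the path. We obtain a walk of length at most $2T$.

All eliminated nodes are smaller than $v$, and $v$ is the smallest node of the support. Applying the construction to an end owned by $v$ and an end owned by another support node $y$ gives $y\in S_r(v)$.

Now apply it to an end owned by $v$ and a source or probe attached at $u$. The tree neighbor of this source or probe is owned by $u$. Either that neighbor is the other end, so that $u=v$, or $u$ has been eliminated. In both cases every node of the walk is at most $v$. Hence $v\in R_r(u)$.
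\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Correctness.} Setting the sources to zero and deleting the probe equations commutes with elimination. So the unmarked terms of the full run are exactly the terms of the preprocessing run. A bucket with no marked terms produces no marked terms. By Lemma~\ref{lem:local}, only the buckets of $\bigcup_iR_r(u_i)$ ever contain marked terms. Induction along the order shows that the query produces the same marked terms as the full run, and hence the same output. The constant term of $J_m(\vu)$ is known from the forward pass.

\emph{Cost of one bucket.} By Lemma~\ref{lem:local}, a bucket involves at most $B$ variables. Each series in it has at most $K$ coefficients, and $B\le K$. A truncated product costs $O(K^2)$ arithmetic operations. To substitute series into all monomials, build each monomial from a smaller one using one product. Each equation is then a linear combination of the results. There are at most $B$ equations. So one elimination, including the handling of indices, takes time $K^{O(1)}$.

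\emph{Total cost.} The graph has at most $ns_r$ edges, because all larger neighbors of $v$ lie in $S_r(v)$. The forward pass and the Taylor polynomials of the $nT$ updates therefore take time $nK^{O(1)}$, using truncated arithmetic inside each MLP. The $n$ eliminations obey the same bound.

To find the sets $R_r(u)$, first sort all adjacency lists in linear time. Then, for each $y$ in increasing order, run a breadth-first search to depth $r$ from $y$ among the nodes that are at most $y$. This search visits $C_y=\{u:y\in R_r(u)\}$ and scans $O(s_r|C_y|)$ edges. Since $\sum_y|C_y|\le n\rho_r$, the total is $O(n\rho_rs_r)$, and the lists come out sorted.

A query merges $k+1\le K$ lists and eliminates at most $(k+1)\rho_r$ nodes. This gives the query bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minor}]
Use the order from (F1), and place the readout node $*$ last. With $k=1$ we have $s_{2T+2}\le\rho_{2T+2}\le(2T)^{O(1)}$, and so $K\le(B+1)^m\le(2Tw)^{O(m)}$. Make the $2n$ queries $(u,u)$ and $(*,u)$.
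\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}

In this subsection constants may depend on the class and on $T,w,k$, but not on $n$ or $m$. We begin with a standard counting lemma; see also \cite{torunczyk}.

\begin{lemma}\label{lem:count}
Fix a quantifier-free formula $\psi(x_1,\dots,x_q)$ with equality, unary relations and binary relations. Consider $n$-element structures whose underlying graphs lie in a fixed class of bounded expansion. Given weights $g_i(v)$ and an index $j$, all sums
\[
\sum_{x:\ \psi(x),\ x_j=v}\ \prod_{i=1}^qg_i(x_i),\qquad v\in V,
\]
can be computed in total time $O(n)$.
\end{lemma}

\begin{proof}
Let $Z$ be the sum without the condition $x_j=v$, viewed as a polynomial in the weights. Take the coloring from (F3) and split $Z$ according to the colors of $x_1,\dots,x_q$. There are $O(1)$ parts. Since $\psi$ is quantifier-free, each part can be evaluated in the substructure induced by its colors, which has bounded treewidth. On such a structure, dynamic programming gives a linear-size circuit for the weighted sum over the solutions of a fixed formula \cite{cmr}.

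The polynomial $Z$ is linear in the vector $g_j$. So the sum for $v$ equals $g_j(v)\,\partial Z/\partial g_j(v)$, and (F5) computes all of these.
\end{proof}

\textbf{Step 1: local data and patterns.} By (F2), choose an order with $\rho_{2r}\le\omega=O(1)$, where $r=2T$. Run the preprocessing of Theorem~\ref{thm:oracle}. Here $B=O(1)$, so this takes time $n(m+1)^{O(1)}$.

Let $U(u)$ be the set $R_{2r}(u)$ listed in increasing order. Its first entry is $u$. Concatenating paths gives
\begin{equation}\label{eq:contain}
v\in R_r(u)\quad\Longrightarrow\quad S_r(v)\subseteq U(u).
\end{equation}
Thus every term in the stored bucket of a node of $R_r(u)$ can be written using positions in $U(u)$ in place of node names.

Let $d(u)$ be the vector of coefficients of these terms. We index it by all target--monomial pairs on $b=(2T+1)w\omega$ formal variables in which the monomial has degree between $1$ and $m$ and uses only levels below that of the target. Absent terms have coefficient zero. An entry whose monomial has degree $\ell$ is given \emph{weight} $\ell$. We also append the coordinates of $h_u^T$, with weight $1$. The number of entries of weight $\ell$ is $O(\ell^{b-1})$.

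The \emph{pattern} of $\vu$ records three things: the lengths of the lists $U(u_i)$, which positions of $U(u_i)$ belong to $R_r(u_i)$, and which positions in different lists hold the same node. There are $O(1)$ patterns.

\begin{lemma}\label{lem:poly}
There is $c>0$ with the following property. For each pattern and each coefficient of $J_m$, there is a polynomial $P$ such that this coefficient of $J_m(\vu)$ equals $P(d(u_0),\dots,d(u_k))$ for every $\vu$ with that pattern. All these polynomials can be written out as sums of monomials in time $2^{O(m^{1-c})}$.
\end{lemma}

\begin{proof}
The constant term of $J_m(\vu)$ is part of $d(u_0)$, so consider the other coefficients.

\emph{Construction.} The pattern determines the set $\bigcup_iU(u_i)$ as a quotient of the list positions. It also determines the subset $Y=\bigcup_iR_r(u_i)$ and the attachment points of the sources and probes. Fix any linear order on the union that extends all the lists. If there is none, the pattern does not occur and can be ignored.

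For each $v\in Y$, choose one $i$ with $v\in R_r(u_i)$. Read the stored bucket of $v$ from the entries of $d(u_i)$ whose smallest position is that of $v$. Run the query in the chosen order, treating all entries as indeterminates, and discard any terms sent to buckets outside $Y$. This defines the polynomials $P$.

Now substitute the data of an actual tuple with this pattern. In the actual query, every nonzero term produced by the bucket of $v$ has support in $S_r(v)\setminus\{v\}$. By \eqref{eq:contain}, the set $S_r(v)$ lies in a single list, so the chosen order agrees with the actual order on it. Hence the term has the same destination in both orders, and if the destination is a bucket, that bucket comes after $v$ in both. By induction along the chosen order, every bucket receives the same terms in the two runs. The discarded terms are zero by Lemma~\ref{lem:local}. So $P$ has the required value.

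\emph{Weights.} Define the weight of a monomial in the indeterminates as the sum of the weights of its factors. Every monomial in the symbolic run comes from a tree, or in an intermediate product a forest, assembled from stored terms, source terms and probe terms. Truncation leaves at most $m$ leaves. Levels lie between $-1$ and $2T+1$ and strictly decrease along each branch. So the forest has at most $M=(2T+2)m$ edges. A stored term of degree $\ell$ accounts for $\ell$ of these edges. Thus every monomial has weight at most $M$.

\emph{Counting.} Let $Q$ be the number of monomials of weight at most $M$. There are at most $C\ell^{b-1}$ indeterminates of weight $\ell$. For every $\lambda>0$ we therefore have
\[
Q\le e^{\lambda M}\prod_{\ell\ge1}(1-e^{-\lambda\ell})^{-C\ell^{b-1}}.
\]
The bound $\sum_{\ell\ge1}\ell^{b-1}e^{-a\ell}=O(a^{-b})$ holds uniformly for $a>0$. Hence
\[
\ln Q\le\lambda M+C\sum_{i\ge1}\frac1i\sum_{\ell\ge1}\ell^{b-1}e^{-\lambda i\ell}
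\le\lambda M+O(\lambda^{-b}).
\]
Taking $\lambda=M^{-1/(b+1)}$ gives $Q\le2^{O(m^{1-c})}$ with $c=1/(b+1)$. The symbolic run performs $(m+1)^{O(1)}$ ring operations on polynomials with at most $Q$ monomials. This fits the stated time bound.
\end{proof}

\textbf{Step 2: an auxiliary sparse graph.} Let $G^+$ join each node $u$ to the other nodes of $U(u)$. We claim that these graphs form a class of bounded expansion.

The cluster $\{u:y\in U(u)\}$ contains $y$. It is connected with radius at most $2r$, because every node on a witnessing path belongs to it. Each node lies in at most $\omega$ clusters. If $y\in U(u)$, then the clusters of $u$ and $y$ meet at $u$.

In the lexicographic product of $G$ with $K_\omega$, assign different copies of each node to the clusters that contain it. The clusters become disjoint branch sets of bounded radius, and clusters that met become adjacent. So $G^+$ is a minor of this product with branch sets of bounded radius, and (F3) proves the claim.

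\textbf{Step 3: summation.} Equip $G^+$ with the binary relations ``$y$ is entry number $a$ of $U(x)$'', for $a\le\omega$. Add unary relations that record the length of $U(x)$ and which of its positions belong to $R_r(x)$. The statement that $\vu$ has a given pattern is then a quantifier-free formula with one variable for each list position. Every tuple with that pattern corresponds to exactly one solution.

Each monomial in Lemma~\ref{lem:poly} has the form $\prod_{i=0}^kg_i(u_i)$, where $g_i(u)$ is a monomial in $d(u)$. All values $g_i(u)$ can be computed in time $n(m+1)^{O(1)}$. Give the variables for the other list positions weight $1$. Lemma~\ref{lem:count} now sums the monomial over the tuples with the given pattern and with $u_j=v$, for all $v$, in time $O(n)$.

Adding the results over all patterns and monomials, for every coefficient of $J_m$, takes time $n\,2^{O(m^{1-c})}$. \qed

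\subsection{Proof of Theorem~\ref{thm:osan}}

Let $F_{\vu}(\tau)$ be one coordinate of $h_{u_0}^T$ when all $k$ marks have strength $\tau$. Then $F_{\vu}(1)$ is a coordinate of $H(\vu)$. The Taylor coefficients of $F_{\vu}$ at zero up to order $m$ are fixed linear functions of $J_m(\vu)$.

\begin{lemma}\label{lem:cont}
There are constants $C$ and $\theta>1$, depending only on the network and $\Lambda$, such that the following holds. For each $m$, one can compute real numbers $\lambda_0,\dots,\lambda_m$ in time $(m+1)^{O(1)}$ with
\[
\Bigl|F_{\vu}(1)-\sum_{i=0}^m\lambda_i\frac{F_{\vu}^{(i)}(0)}{i!}\Bigr|\le C\theta^{-m}
\]
for all graphs, all inputs in $[-1,1]^{n\times w}$ and all tuples $\vu$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\ge1$. For $\tau\in[0,1]$, all inputs lie in $[-1,1]$. By normalization and induction on $t$, the arguments of $\phi_t$ lie in a compact box that does not depend on the graph, the input or the tuple. By analyticity, there are $\xi>0$ and $L\ge1$ such that each $\phi_t$ has a bounded holomorphic extension to the complex $\xi$-neighborhood of its box, with Lipschitz constant $L$ in the maximum norm.

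Put $\delta=\xi(L\Lambda)^{-T-1}$. Suppose a complex $\tau$ is within $\delta$ of some $\tau_0\in[0,1]$. By induction, the states at layer $t$ for $\tau$ and $\tau_0$ differ by less than $\delta(L\Lambda)^t$, and all arguments stay in the neighborhoods above. So $F_{\vu}$ is holomorphic on the $\delta$-neighborhood $\Omega$ of $[0,1]$, where it is bounded by a constant $C_0$.

Following Barvinok's method \cite{barvinok}, set $\gamma=\delta/4$ and
\[
g(z)=-\gamma\ln\bigl(1-(1-e^{-1/\gamma})z\bigr).
\]
Then $g(0)=0$ and $g(1)=1$. For $|z|\le1$ we have $-\gamma\ln2\le\operatorname{Re}g(z)\le1$ and $|\operatorname{Im}g(z)|\le\gamma\pi/2$, so $g(z)\in\Omega$. By compactness, $g$ is holomorphic near a closed disc of some radius $\theta>1$ and maps that disc into $\Omega$.

Cauchy's estimate bounds the $i$-th Taylor coefficient of $F_{\vu}\circ g$ by $C_0\theta^{-i}$. These coefficients sum to $F_{\vu}(1)$. Keeping only those of order at most $m$ gives error at most $C_0\theta^{-m}/(\theta-1)$. Since $g(0)=0$, the retained sum has the stated form, where $\lambda_i$ is the sum of the coefficients of $g^i$ of order at most $m$.
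\end{proof}

For part (a), choose $m=O(\log(n/\eta))$ with $n^kC\theta^{-m}\le\eta$. The numbers $\lambda_i$ do not depend on the tuple. We may therefore apply the linear combination of Lemma~\ref{lem:cont} to the sums computed by Theorem~\ref{thm:pool} with $j=0$. Each sum has $n^k$ summands, so its error is at most $\eta$.

For part (b), choose $m=O(\log(1/\eta))$ and apply the same combination to the answers of Theorem~\ref{thm:oracle}, using the order from (F2). Here $\rho_{2T}$ and $B$ are constant, so $K\le(m+1)^B=(\log(1/\eta))^{O(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\textbf{Part (a).} Take an instance from (F6). Pad its vectors with zeros and split them into $m$ blocks of length $\ell=\lceil\log_2\log_2N\rceil$. Then $m=O(c\log N/\log\log N)$.

Build a star with one leaf for each vector, so that $n=2N+1$. Each node holds arrays $p,q,z$ indexed by $\{1,\dots,m\}\times\{0,1\}^\ell$, and scalars $\eps,y$. At a leaf from the first set, $q[i,\cdot]$ is the indicator of block $i$. At a leaf from the second set, $p[i,x]=1$ exactly when $x$ is orthogonal to block $i$. All other inputs are zero. The width $3m2^\ell+2$ is at most $\log^2n$ for large $n$.

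Write $\bar z$ and $\bar y$ for the sums of $z$ and $y$ over neighbors. The five layers are
\[
z\gets\eps q;\qquad z\gets\bar z;\qquad
y\gets\prod_{i=1}^m\langle p[i,\cdot],\bar z[i,\cdot]\rangle;\qquad
y\gets\bar y;\qquad y\gets\bar y.
\]
Each is computed by an MLP with squaring activation and $w^{O(1)}$ units.

Perturb only the input $\eps$ of a leaf $u$ from the first set. After layer 2 the center holds $\eps q_u$. After layer 3, a leaf from the second set holds $\eps^m$ if its vector is orthogonal to that of $u$, and zero otherwise. The final value of $y$ at $u$ is therefore $N_u\eps^m$, where $N_u$ counts the orthogonal partners of $u$. The diagonal reveals every $N_u$. So do the marked outputs, which set $\eps=1$. The claim follows from (F6).

\textbf{Part (b).} Suppose $\mathcal C$ is nowhere dense. For any $\delta'>0$, (F2) gives an order with $\rho_{2T}=O(n^{\delta'})$. Theorem~\ref{thm:oracle} then computes the diagonal in time $n^{1+O(m\delta')}$. Choose $\delta'$ small enough.

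Otherwise take $p$ from (F4). Let $G_0$ be a graph with $e$ edges and no isolated nodes. Form three copies $V_0,V_1,V_2$ of its nodes, and join nodes in different copies when the originals are adjacent. Subdivide every edge $p$ times. The result lies in $\mathcal C$ and has $\Theta(e)$ nodes and edges.

Put $L=3(p+1)$. Give $V_i$ the color $i(p+1)\in\mathbb Z_L$, and let the colors increase by one along each subdivided edge from $V_i$ to $V_{i+1}$. Each node receives its one-hot color vector $\chi$ and a scalar $\eps$. The first layer sets $z\gets\eps\chi$. Each of the next $L$ layers sets $z[i]\gets\chi[i]\,\bar z[i-1]$ for all $i\in\mathbb Z_L$.

The derivative of $\sum_iz[i]$ at a node with respect to its own $\eps$ counts the closed walks of length $L$ from that node whose colors increase by one at each step. Such a walk exists for some node exactly when $G_0$ has a triangle. So an $O(n^{1+\delta})$ algorithm for every $\delta>0$ would refute the triangle hypothesis. \qed

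\subsection{Proof of Theorem~\ref{thm:squash}}

\textbf{Lower bound.} An output depends only on inputs within distance $2T$, so $2T\ge D$. If $n<12(p+1)$, then $\beta(n,m)\le n=O_p(1)$ and we are done.

Otherwise use the standard separator property of treewidth. There is a partition $V=A\cup Z\cup A'$ with $|Z|\le p+1$, with $|A|,|A'|\le2n/3$, and with no edges between $A$ and $A'$. Both sides have at least $N=\lceil n/4\rceil$ nodes. Let $N$ nodes of $A$ query $N$ distinct nodes of $A'$. Let $y\in[-1,1]^N$ be the queried values, and fix all other inputs.

Put $B=|Z|Tw$. If we prescribe the base states of $Z$ at times $0,\dots,T-1$, the evolution of $A'$ is determined. This defines a smooth map $\Gamma_y:\R^B\to\R^B$ from those states to the sums that the nodes of $Z$ receive from $A'$ in layers $1,\dots,T$. The sums in layer $t$ depend only on states before time $t$.

Let $\Psi(y)$ consist of
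\begin{enumerate}
\item[(i)] the Taylor coefficients of $\Gamma_y$ of orders $0,\dots,m$ at the actual states of $Z$, and
\item[(ii)] the downstream states of $Z$ at times $0,\dots,T-1$.
\end{enumerate}
The map $\Psi$ is continuous and has at most $2B\binom{B+m}{m}$ coordinates.

We claim that $\Psi(y)$ determines all outputs on $A$. The constant terms in (i) determine the base states on $A\cup Z$. By the chain rule and induction on layers, the remaining terms determine the derivatives of these states, up to order $m$, with respect to any input in $A$. Hence they determine the encoded features on $A$. Together with (ii), these features determine the downstream states on $A$.

Suppose $\Psi$ had fewer than $N$ coordinates. The Borsuk--Ulam theorem, applied to the boundary of the cube, would give $y$ with $\|y\|_\infty=1$ and $\Psi(y)=\Psi(-y)$. Some node would then return the same output when the correct answers are $1$ and $-1$, which is a contradiction. Thus $2B\binom{B+m}{m}\ge n/4$. This implies $8B\ge\beta(n,m)$, and so
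\[
T\ge\frac{\beta(n,m)}{8(p+1)w}.
\]

\textbf{Upper bound.} We describe a protocol with integer control registers and real data registers. The control registers and their neighbor sums take finitely many values and never depend on the data. For each control value, the data update is a polynomial. Interpolation in the control values therefore turns each step into a polynomial update $\phi_t$.

\emph{Step 1: global sums.} The node with key $1$ is the root. In $D$ layers, flood a flag from the root. When a node first sees flagged neighbors, it records its distance $d$ from the root and the number of these neighbors, which we call its parents.

To sum one number per node, proceed from distance $D$ down to $0$. A node at distance $d>0$ adds its own number to the amount it received, divides by its number of parents, and writes the result in register $d\bmod3$, leaving the other two registers zero. Its neighbors have distances $d-1$, $d$ or $d+1$, so three registers separate their messages. The total is conserved at each step and arrives at the root.

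The root sends the total back through three more registers. Each node divides the sum received from its parents by their number. Successive sums can start one layer apart, and $\Theta(w)$ sums can run in parallel when $w\ge w_0$. Thus the sum of vectors of length $\ell$ is streamed to every node in $O(D+\ell/w)$ layers, provided that coordinates are generated when needed and consumed on arrival.

\emph{Step 2: recall.} Let $b=\beta(n,m)$. Encode the keys injectively as pairs $(o,\alpha)$, where $o\in\{1,\dots,b\}$ and $\alpha\in\mathbb Z_{\ge0}^{b+1}$ has coordinate sum $m$. There are $b\binom{b+m}{m}\ge n$ such pairs.

Let $\eps_u$ be a spare input channel of node $u$. A node $u$ whose query is $(o',\alpha')$ contributes $\eps_u(1,\alpha')$ to a first global sum $z=(z_0,\dots,z_{b+1})$. As the coordinates arrive, a node $v$ with key $(o,\alpha)$ and value $y_v$ computes
\[
P_v=y_v\prod_{i=1}^{b+1}\frac1{\alpha_i!}\prod_{j=0}^{\alpha_i-1}(z_i-jz_0).
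\]
This requires storing only $z_0$ and a running product. The node then contributes $P_v$ to coordinate $o$ of a second global sum, of length $b$. Node $u$ keeps coordinate $o'$ of the result. The total depth is $O(D+b/w)$.

When only $\eps_u$ is perturbed, we have $z=\eps_u(1,\alpha')$, and so
\[
P_v=y_v\,\eps_u^m\prod_{i=1}^{b+1}\binom{\alpha_i'}{\alpha_i}.
\]
The vectors $\alpha$ and $\alpha'$ have the same sum. So the product is $1$ if they are equal and $0$ otherwise. Node $u$ therefore ends with $\eps_u^m$ times the value it queried. The encoder reads this coefficient from $J_m(u,u)$, and the downstream network keeps it unchanged. \qed

\end{document}
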